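\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\neff}{n_{\mathrm{eff}}}
\newcommand{\xr}{x^{\mathrm r}}
\newcommand{\wref}{w^{\mathrm r}}
\newcommand{\vr}{v^{\mathrm r}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\textbf{Robust stability of continuous-time moving horizon estimation\\ under white noise}}
\author{Claude}
\date{Autonomous unpublished manuscript}
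\maketitle

\begin{abstract}
We study the discounted least squares moving horizon estimator that Schiller and M\"uller proved to be robustly exponentially stable for exponentially detectable continuous-time systems. Their error bound involves the energy of the disturbance, which is infinite for white noise. We show that the same estimator, under the same horizon condition, obeys exponential error bounds in mean square and with high probability when white noise of intensity $\sigma^2$ is added to the dynamics and the measurements. We assume a Lipschitz output map with additive noise, a drift that is one-sided Lipschitz in the state and Lipschitz in the disturbance, deterministic sampling times, and no state constraints if process noise is present. For models with an unconstrained additive disturbance and matched weights, and uniformly over all sufficiently long horizons, the noise adds $O(\sigma^2n(\omega/\kappa+\ln\Lambda))$ to the mean square error. Here $n$ is the state dimension, $\omega$ a Lipschitz constant, $\kappa$ the detectability rate, and $\Lambda$ a condition number. For $n\geq3$ and $\omega\geq4\kappa$, we prove that no estimator improves the worst-case order $\sigma^2n\omega/\kappa$. For $\sigma=0$, the extra assumptions are not needed and the known bound is recovered.
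\end{abstract}

\section{Introduction}

Controllers and monitoring systems need the state of a plant, while sensors deliver only noisy functions of it. Moving horizon estimation (MHE) reconstructs the state by fitting a model trajectory to the most recent window of data, with a penalty on the distance to an earlier estimate. The method handles nonlinear dynamics and constraints directly, and its stability theory needs little more than detectability. That theory, however, measures noise by its size. It says nothing about white noise, the usual noise model in continuous time, and it does not reflect the averaging of zero-mean errors that motivates least squares.

Moving horizon observers for observable continuous-time systems go back to \cite{MM}. In discrete time, robust stability of optimization-based estimators has been derived from incremental input/output-to-state stability in, e.g., \cite{AR,KM,Hu,Lyap}, and inexact optimization is treated in \cite{Ale}. The work closest to ours is that of Schiller and M\"uller \cite{SM}, which uses the integral detectability notion (i-iIOSS) of \cite{iIOSS}. Given a quadratically bounded i-iIOSS Lyapunov function and a sufficiently long horizon, \cite[Th.~1]{SM} states that discounted least squares MHE satisfies
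\begin{equation}\label{eq:SM}
|x(t_i)-\hat x(t_i)|_{P_1}^2\leq4\rho^{t_i}|\chi-\hat\chi|_{P_2}^2+8\int_0^{t_i}\rho^{t_i-\tau}|w(\tau)|_Q^2\,d\tau
\end{equation}
at all sampling times $t_i$, where $w$ collects the process and measurement disturbances. The probabilistic treatments in \cite{KrM,Bar} also bound the error through norms of the disturbances, and so they do not reach white noise either. Least squares path estimation from white noise observations has a long history \cite{Mor}, and its well-posedness on a fixed interval is studied in \cite{Bro}. Time-uniform error bounds under white noise are known for Kalman-type filters with linear measurements and contracting error dynamics \cite{DKT,Kar}. We are not aware of such a bound for nonlinear MHE under detectability.

In this paper, we extend \eqref{eq:SM} to white noise without changing the estimator or the horizon condition (Theorem~\ref{thm:main}). The noise may be correlated and state dependent, and the plant may run in closed loop. We require a Lipschitz output map with additive noise, a drift that is one-sided Lipschitz in the state and Lipschitz in the disturbance, and deterministic sampling times. State constraints are allowed if only the measurements carry white noise. The noise term in our bound is proportional to the intensity $\sigma^2$ and has an exponential tail. It stays bounded as the horizon grows if there is no process noise or if the model has an unconstrained additive disturbance. For other models, our constant grows exponentially with the horizon.

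The result also sharpens \eqref{eq:SM} for disturbances that \cite{SM} already admits. For Lipschitz systems with additive, bounded, independent zero-mean noise held over intervals of length $\Delta$, the noise term is $O(\Delta)$, whereas the one in \eqref{eq:SM} does not decrease with $\Delta$. Furthermore, we show that the leading term $\sigma^2n\omega/\kappa$ of our bound for additive models is unavoidable for every estimator when $n\geq3$ and $\omega\geq4\kappa$ (Theorem~\ref{thm:lower}). The factor $\omega/\kappa$ is a nonlinear effect, since linear systems with a quadratic Lyapunov function and independent Brownian noises admit the bound $\sigma^2n$.

The comparison of costs on one window and the recursion over windows follow \cite{Lyap,SM}. Two steps of that argument fail under white noise. The true trajectory is no longer feasible, and the measurement noise has to be controlled simultaneously along all trajectories that the optimizer might select. For the latter, we offset the noise term against the cost, as in the analysis of least squares regression \cite{vdG,LRS,ZSM}. We use chaining \cite{Dud} with weighted union bounds, cf.~\cite{AB}. The approximating trajectories are built by quantizing and propagating, a device known from estimation at limited data rates \cite{LM}. They are adapted to the noise, and the length of their description is controlled by the MHE cost.

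Section~\ref{sec:prelim} describes the setting. Section~\ref{sec:MHE} recalls the estimator and proves its stability, and Section~\ref{sec:lower} gives the lower bound. Two examples follow in Section~\ref{sec:ex}. The longer proofs are collected in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $|x|$ for the Euclidean norm and $|x|_Q^2=x^\top Qx$. For $A,B\succ0$, $\lambda_{\max}(A,B)$ is the smallest $c$ with $A\preceq cB$. The letter $C$ stands for numerical constants, which may change from line to line but depend on no problem data. The integral of a function of bounded variation against a continuous path is a pathwise Riemann--Stieltjes integral.

Let $\cZ$ be the set of random variables $Z\geq0$ with $\E e^Z\leq2$. We use two facts repeatedly.
\begin{itemize}
\item If $S\geq0$ and $\E S\leq1$, then $\ln(1+S)\in\cZ$.
\item If $Z_j\in\cZ$, $p_j\geq0$, and $\sum_jp_j\leq1$, then $\sum_jp_jZ_j\in\cZ$ by Jensen's inequality. No independence is needed.
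\end{itemize}

\subsection{Problem Setup}
The estimator works with the model
\begin{equation}\label{eq:model}
\dot z=f(z,u,\bar w),\qquad \bar y=h(z,u,\bar w).
\end{equation}
Its state, control, and disturbance are restricted to closed sets $\mathcal X\subseteq\R^n$, $\mathcal U\subseteq\R^m$, and $\mathcal W\subseteq\R^q$, and the output lies in $\R^p$. The maps $f$ and $h$ are continuous on $\R^n\times\mathcal U\times\mathcal W$. Given a measurable, essentially bounded control $u$, we call $(z,\bar w)$ \emph{admissible} on $[a,b]$ if $z:[a,b]\to\mathcal X$ is absolutely continuous, $\bar w:[a,b]\to\mathcal W$ is measurable and essentially bounded, and the differential equation in \eqref{eq:model} holds almost everywhere. Our detectability hypothesis is that of \cite{SM}.

\begin{assumption}[Exponential detectability]\label{ass:det}
There are a continuous function $U:\mathcal X\times\mathcal X\to\R$, matrices $P_1,P_2,Q,R\succ0$ with $P_1\preceq P_2$, and $\lambda=e^{-\kappa}\in(0,1)$ such that $|\chi_1-\chi_2|_{P_1}^2\leq U(\chi_1,\chi_2)\leq|\chi_1-\chi_2|_{P_2}^2$ and
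\begin{equation}\label{eq:diss}
U(z_1(b),z_2(b))\leq\lambda^{b-a}U(z_1(a),z_2(a))+\int_a^b\lambda^{b-\tau}\big(|\bar w_1-\bar w_2|_Q^2+|\bar y_1-\bar y_2|_R^2\big)d\tau
\end{equation}
for any two admissible pairs on any interval $[a,b]$ with the same control.
\end{assumption}

The data are generated by the plant
\begin{equation}\label{eq:plant}
dx=f(x,u,w)\,dt+dM,\qquad dY=\big(h(x,u,w)+v\big)dt+dN,\qquad x(0)=\chi.
\end{equation}
Here $Y$ is the integrated measurement, and the integrated noises $M$ and $N$ are continuous processes starting at zero. We consider any solution of \eqref{eq:plant} with values in $\mathcal X$ on a filtered probability space. We require $x$ and $M$ to be adapted, and $u$ and $w$ to be progressively measurable with values in $\mathcal U$ and $\mathcal W$. The paths of $u,w,v$ are measurable and locally essentially bounded. The setting of \cite{SM} is the case $M=0$, $N=0$, $v=0$.

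The next two assumptions are needed only if $M$ or $N$ is nonzero.

\begin{assumption}[Regularity]\label{ass:reg}
The map $h=h(x,u)$ does not depend on $w$ and is locally Lipschitz, and $0\in\mathcal W$. There are $G\succ0$, $\omega\geq\kappa$, and $\Lambda\geq1$ with $P_1\preceq\omega G\preceq\Lambda P_1$ such that
\begin{subequations}\label{eq:reg}
\begin{align}
(x_1-x_2)^\top G\big(f(x_1,u,w_1)-f(x_2,u,w_2)\big)&\leq\omega|x_1-x_2|_G^2+|x_1-x_2|_G\,|w_1-w_2|_Q,\label{eq:reg_f}\\
|h(x_1,u)-h(x_2,u)|_R&\leq\omega|x_1-x_2|_G\label{eq:reg_h}
\end{align}
\end{subequations}
for all $x_1,x_2\in\R^n$, $u\in\mathcal U$, and $w_1,w_2\in\mathcal W$.
\end{assumption}

\begin{assumption}[Noise]\label{ass:noise}
The following conditions hold for some $\sigma>0$.
\begin{enumerate}
\item[(i)] For all $0\leq a<b$ and all adapted processes $\phi$ with right-continuous paths of bounded variation,
\begin{equation}\label{eq:subG}
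\E\exp\Big(\int_a^b\phi^\top R\,dN-\frac{\sigma^2}{2}\int_a^b|\phi|_R^2\,d\tau\Big)\leq1.
\end{equation}
\item[(ii)] At least one of the following is true.
\begin{enumerate}
\item[(M1)] $M$ is a continuous local martingale with $d\langle M\rangle\preceq\sigma^2G^{-1}dt$.
\item[(M2)] $f$ is $\omega$-Lipschitz in $x$ with respect to $|\cdot|_G$, and \eqref{eq:subG} holds with $(M,G)$ in place of $(N,R)$ for all deterministic $\phi$ of bounded variation.
\end{enumerate}
\item[(iii)] $M=0$ or $\mathcal X=\R^n$.
\item[(iv)] If $h$ depends on $u$, the paths of $u$ are right-continuous and locally of bounded variation.
\end{enumerate}
\end{assumption}

By the exponential supermartingale inequality, (i) holds for every continuous local martingale with $d\langle N\rangle\preceq\sigma^2R^{-1}dt$. Conditions (i) and (M1) thus cover It\^o noises with bounded, possibly state-dependent diffusion coefficients and arbitrary correlation, and $u$ may depend on past measurements. Condition (M2) will be used for piecewise constant noise in Section~\ref{sec:ex}.

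The inequalities in Assumption~\ref{ass:reg} hold for all globally Lipschitz $f$ and $h$: choose $G$ small, and then $\omega$ and $\Lambda$ large. If $U$ is quadratic, as are the functions obtained from the linear matrix inequalities in \cite[Th.~2]{SM}, no Lipschitz condition on $f$ in $x$ has to be checked.

\begin{proposition}\label{prop:quad}
Let $\mathcal X=\R^n$, $0\in\mathcal W$, and let Assumption~\ref{ass:det} hold with $U(x_1,x_2)=|x_1-x_2|_P^2$ and $P_1=P_2=P$. Suppose that $h=h(x,u)$ is locally Lipschitz and uniformly Lipschitz in $x$, and that $f$ is uniformly Lipschitz in $w$. Then Assumption~\ref{ass:reg} holds.
\end{proposition}

See Section~\ref{app:quad} for the proof. Estimates are computed at the times of a deterministic, locally finite, unbounded set $\mathcal T\subset(0,\infty)$, starting from a guess $\hat\chi\in\mathcal X$. We aim at the following version of robust global exponential stability (RGES).

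\begin{definition}[Stochastic RGES]\label{def:RGES}
An estimator is stochastically RGES if there are $c_1,c_2,c_3>0$ and $\rho\in(0,1)$, independent of $\sigma$, the initial conditions, and the signals, with the following property. For each $t_i\in\mathcal T$ there is $Z_i\in\cZ$ such that, almost surely,
\[
|x(t_i)-\hat x(t_i)|^2\leq c_1\rho^{t_i}|\chi-\hat\chi|^2+c_2\int_0^{t_i}\rho^{t_i-\tau}\big(|w|^2+|v|^2\big)d\tau+c_3\sigma^2(1+Z_i).
\]
\end{definition}

Since $\E Z_i\leq\ln2$, this gives a mean square bound that is uniform in time (estimates are taken to be measurable whenever we form expectations). By Markov's inequality, the bound also holds with probability at least $1-\alpha$ if $Z_i$ is replaced by $\ln(2/\alpha)$.

\section{Moving horizon estimation}\label{sec:MHE}

\subsection{Setup}
Let $k(t)=\min\{b\in\mathcal T:b\geq t\}$ and $\bar\delta=\sup_{t\geq0}(k(t)-t)$, and fix a finite horizon $T>\bar\delta$. At time $b\in\mathcal T$, put $a=\max\{b-T,0\}$. The cost of an admissible pair $(z,\bar w)$ on $[a,b]$ with output $\bar y$ is
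\begin{equation}\label{eq:cost}
J_b(z,\bar w)=2\lambda^{b-a}|z(a)-\hat x(a)|_{P_2}^2+\int_a^b\lambda^{b-\tau}\big(2|\bar w|_Q^2+|\bar y|_R^2\big)d\tau-2\int_a^b\lambda^{b-\tau}\bar y^\top R\,dY.
\end{equation}
If $N=0$, the last integral is a Lebesgue integral. Otherwise, $\bar y$ has bounded variation by Assumptions~\ref{ass:reg} and~\ref{ass:noise}, so the integral exists pathwise for all admissible pairs at once.

The estimator selects any admissible pair $(z_b,\bar w_b)$ with
\begin{equation}\label{eq:opt}
J_b(z_b,\bar w_b)\leq\inf J_b+\sigma^2
\end{equation}
and sets
\begin{equation}\label{eq:xhat}
\hat x(0)=\hat\chi,\qquad\hat x(t)=z_{k(t)}(t)\quad\text{for }t>0.
\end{equation}
As $T>\bar\delta$, the prior $\hat x(a)$ is known before time $b$. The infimum is almost surely finite, see \eqref{eq:coercive}. Hence a pair satisfying \eqref{eq:opt} exists if $\sigma>0$. Exact minimizers always qualify and require no knowledge of $\sigma$. For $\sigma=0$, we suppose that the minimum is attained.

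\begin{remark}[Relation to the least squares cost]
If $dY=y\,dt$, adding the constant $\int_a^b\lambda^{b-\tau}|y|_R^2d\tau$ to \eqref{eq:cost} produces the stage cost $2|\bar w|_Q^2+|y-\bar y|_R^2$. This is the cost of \cite{SM}, with the same weights and the same prior. Under white noise this constant is infinite, and dropping it is the usual way to make sense of the problem, cf.~\cite{Bro}.
\end{remark}

\begin{remark}[Output disturbances in the model]\label{rem:feed}
Suppose that the model output is $h(x,u)+w_y$, where $w_y$ is an unconstrained component of the disturbance that does not enter $f$, and $Q=\diag(Q_x,Q_y)$. With $S=(\frac12Q_y^{-1}+R^{-1})^{-1}$, we have $\min_{d}\big(2|d|_{Q_y}^2+|e-d|_R^2\big)=|e|_S^2$. Eliminating $w_y$ from the cost of \cite{SM} therefore gives the cost of the model with output $h(x,u)$ and weights $(Q_x,S)$. This reduced model satisfies Assumption~\ref{ass:det} with the same $U$ and $\lambda$. Indeed, in \eqref{eq:diss} one may take $w_{y,2}-w_{y,1}$ to be the minimizing $d$ for $e=h(z_1,u)-h(z_2,u)$. Such models can thus be brought to the form required in Assumption~\ref{ass:reg}, and their bounded measurement errors are represented by $v$.
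\end{remark}

\subsection{Robust stability analysis}
The noise enters our bounds through the effective dimension
\[
\neff=n\Big(\frac{\omega}{\kappa}+\ln\Lambda\Big)
\]
and a factor $\mu$, which measures how easily the model can follow the process noise. We call the model \emph{additive} if $\mathcal W=\R^n$ and $f(x,u,w)=f(x,u,0)+w$, and we set
\begin{equation}\label{eq:mu}
\mu=\begin{cases}1&\text{if }M=0,\\ \max\{1,\lambda_{\max}(Q,G)\}&\text{if }M\neq0\text{ and the model is additive},\\ e^{3\omega T}&\text{otherwise.}\end{cases}
\end{equation}
The weights are \emph{matched} if $G=Q$. By the \emph{case $\sigma=0$} we mean that $M=0$ and $N=0$. In this case, Assumptions~\ref{ass:reg} and~\ref{ass:noise} are not imposed, and all terms containing $\sigma$ are omitted.

We first bound the error on a single window.

\begin{proposition}\label{prop:window}
Let Assumption~\ref{ass:det} hold and, unless $\sigma=0$, also Assumptions~\ref{ass:reg} and~\ref{ass:noise}. Let $\epsilon\in(0,1]$, $t>0$, $b=k(t)$, and $a=\max\{b-T,0\}$. Then there is $Z\in\cZ$ such that, almost surely,
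\begin{align}
\lambda^{b-t}|x(t)-\hat x(t)|_{P_1}^2\leq{}&4(1+\epsilon)\lambda^{b-a}|x(a)-\hat x(a)|_{P_2}^2\nonumber\\
&+\int_a^b\lambda^{b-\tau}\Big(4(1+\epsilon)|w|_Q^2+\frac C\epsilon|v|_R^2\Big)d\tau+\frac{C\mu\sigma^2}{\epsilon}(\neff+Z).\label{eq:window}
\end{align}
\end{proposition}

This is the main technical step, and it is proved in Section~\ref{app:window}. The noise changes the factor $4$ in front of the prior error by an arbitrarily small amount only. We can therefore keep the horizon condition of \cite{SM}, which reads
\begin{equation}\label{eq:horizon}
4\lambda_{\max}(P_2,P_1)\lambda^{T-\bar\delta}<1.
\end{equation}
It holds if and only if there is $\epsilon\in(0,1]$ with
\begin{equation}\label{eq:rho}
\rho:=\lambda\big(4(1+\epsilon)\lambda_{\max}(P_2,P_1)\big)^{1/(T-\bar\delta)}<1.
\end{equation}

\begin{theorem}[Stochastic RGES of MHE]\label{thm:main}
Let Assumption~\ref{ass:det} hold and, unless $\sigma=0$, also Assumptions~\ref{ass:reg} and~\ref{ass:noise}. Let the deterministic set $\mathcal T$ and the horizon $T$ satisfy \eqref{eq:horizon}, and choose $\epsilon\in(0,1]$ and $\rho$ as in \eqref{eq:rho}. Then for each $t_i\in\mathcal T$ there is $Z_i\in\cZ$ such that the estimator \eqref{eq:cost}--\eqref{eq:xhat} almost surely satisfies
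\begin{align}
|x(t_i)-\hat x(t_i)|_{P_1}^2\leq{}&4(1+\epsilon)\rho^{t_i}|\chi-\hat\chi|_{P_2}^2+\int_0^{t_i}\rho^{t_i-\tau}\Big(8(1+\epsilon)|w|_Q^2+\frac C\epsilon|v|_R^2\Big)d\tau\nonumber\\
&+\frac{C\mu\sigma^2}{\epsilon\,(1-\rho^{T-\bar\delta})}\,(\neff+Z_i).\label{eq:main}
\end{align}
In particular, it is stochastically RGES.
\end{theorem}

\begin{proof}
Put $c=4(1+\epsilon)\lambda_{\max}(P_2,P_1)\geq1$. By \eqref{eq:rho}, we have $\lambda\leq\rho$ and
\begin{equation}\label{eq:crho}
c\lambda^s\leq\rho^s\qquad\text{for all }s\geq T-\bar\delta.
\end{equation}
Starting from $s_0=t_i$, define $b_j=k(s_j)$ and $s_{j+1}=\max\{b_j-T,0\}$. If $s_{j+1}>0$, then $b_{j+1}\leq s_{j+1}+\bar\delta$, and so
\begin{equation}\label{eq:gap}
b_j-b_{j+1}\geq T-\bar\delta.
\end{equation}
Hence there is a first index $j^*$ with $s_{j^*+1}=0$. All these times are deterministic.

For $0\leq j\leq j^*$, apply Proposition~\ref{prop:window} with $t=s_j$. The corresponding window is $[s_{j+1},b_j]$. Let $V_j=\lambda^{b_j-s_j}|x(s_j)-\hat x(s_j)|_{P_1}^2$, and let $\Xi_j$ be the second line of \eqref{eq:window}, with random variable $Z^{(j)}\in\cZ$. For $j<j^*$, \eqref{eq:crho} and \eqref{eq:gap} give
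\[
V_j\leq c\lambda^{b_j-b_{j+1}}V_{j+1}+\Xi_j\leq\rho^{b_j-b_{j+1}}V_{j+1}+\Xi_j.
\]
For the last window, $V_{j^*}\leq4(1+\epsilon)\rho^{b_{j^*}}|\chi-\hat\chi|_{P_2}^2+\Xi_{j^*}$. Since $b_0=s_0=t_i$, we obtain
\begin{equation}\label{eq:unroll}
|x(t_i)-\hat x(t_i)|_{P_1}^2\leq4(1+\epsilon)\rho^{t_i}|\chi-\hat\chi|_{P_2}^2+\sum_{j=0}^{j^*}\rho^{t_i-b_j}\Xi_j.
\end{equation}

Consider first the integrals in the $\Xi_j$. The sampling time $b_{j+2}$ is smaller than $b_{j+1}=k(s_{j+1})$, which forces $b_{j+2}<s_{j+1}$. Every time $\tau$ therefore lies in at most two windows. Moreover, $\rho^{t_i-b_j}\lambda^{b_j-\tau}\leq\rho^{t_i-\tau}$ for $\tau\leq b_j$. The integrals in \eqref{eq:unroll} thus sum to at most the integral in \eqref{eq:main}.

For the noise terms, let $p_j=(1-\rho^{T-\bar\delta})\rho^{t_i-b_j}$. By \eqref{eq:gap}, $\sum_jp_j\leq1$. Hence $Z_i=\sum_jp_jZ^{(j)}$ belongs to $\cZ$, and \eqref{eq:main} follows.
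\end{proof}

\begin{remark}[Deterministic case]
The estimator does not depend on $\epsilon$. For $\sigma=0$ and $v=0$, letting $\epsilon\to0$ in \eqref{eq:main} yields \eqref{eq:SM} under Assumption~\ref{ass:det} alone, with the rate and the constants of \cite[Th.~1]{SM}.
\end{remark}

\begin{remark}[Long horizons]\label{rem:long}
If $T\geq\bar\delta+\kappa^{-1}\ln(16\lambda_{\max}(P_2,P_1))$, we may take $\epsilon=1$, and then $\rho^{T-\bar\delta}\leq1/2$. For $w=0$ and $v=0$, this gives
\begin{equation}\label{eq:ms}
\E|x(t_i)-\hat x(t_i)|_{P_1}^2\leq8\rho^{t_i}|\chi-\hat\chi|_{P_2}^2+C\mu\sigma^2n\Big(\frac\omega\kappa+\ln\Lambda\Big).
\end{equation}
In the first two cases of \eqref{eq:mu}, the last term does not depend on $T$ or $\mathcal T$. For additive models with matched weights, $\mu=1$. The dimensions $p$ and $q$ do not appear in the bound.
\end{remark}

\begin{remark}[Restrictions]
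The bound \eqref{eq:SM} holds path by path and hence also for event-triggered sampling. For $\sigma>0$, our proof needs deterministic sampling times. As in \cite{SM}, the optimization is global, here up to the tolerance in \eqref{eq:opt}. The constant $C$ that results from the proof is large, so \eqref{eq:main} describes how the error scales but is not meant as a tight numerical bound.
\end{remark}

\section{Optimality of the noise gain}\label{sec:lower}

The deterministic bound \eqref{eq:SM} involves no Lipschitz constant. One might therefore suspect that the factor $\omega/\kappa$ in \eqref{eq:ms} is due to our proof, or to the use of MHE in place of the optimal filter. The next result rules out both.

\begin{theorem}[Lower bound for all estimators]\label{thm:lower}
Let $n\geq3$, $\kappa>0$, $\omega\geq4\kappa$, and $\sigma>0$. There is an additive model without control on $\mathcal X=\R^n$ that satisfies Assumptions~\ref{ass:det} and~\ref{ass:reg} with $P_1=P_2=P$, $Q=G=I$, $R=I$, and $\Lambda=\omega/\kappa$, and that has the following property. Let $\chi=0$, $w=0$, $v=0$, and let $(M,N)/\sigma$ be a standard Brownian motion. Then all estimates $\hat x(t)$ that are measurable functions of the entire path $Y$ satisfy
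\[
\liminf_{t\to\infty}\E|x(t)-\hat x(t)|_P^2\geq\frac{1}{1620}\,\frac{\sigma^2n\omega}{\kappa}.
\]
\end{theorem}

The construction is given in Section~\ref{app:lower}. A slow state accumulates the rectified fluctuations of a fast state, with a sign that the output does not reveal.

For $n\geq3$ and $\omega\geq4\kappa$, consider the additive systems that satisfy Assumptions~\ref{ass:det}--\ref{ass:noise} with matched weights, $\ln\Lambda\leq\omega/\kappa$, $w=0$, and $v=0$. By \eqref{eq:ms} and Theorem~\ref{thm:lower}, the best achievable asymptotic mean square error is of order $\sigma^2n\omega/\kappa$ in the worst case over this class. MHE attains this order for every horizon in Remark~\ref{rem:long}. Since $\omega/\kappa$ can be arbitrarily large, no bound in terms of $n$, $\sigma$, $\kappa$, and $\lambda_{\max}(P_2,P_1)$ alone is possible. We do not know whether the term $\ln\Lambda$, or the growth of $\mu$ with $T$ for non-additive models, is necessary.

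\begin{remark}[Linear systems]
Let $f=Ax+w$ and $h=C_0x$ with $\mathcal X=\mathcal W=\R^n$, and let $U(x_1,x_2)=|x_1-x_2|_P^2$. Differentiating \eqref{eq:diss} and maximizing over the disturbances gives
\[
PA+A^\top P+PQ^{-1}P-C_0^\top RC_0\preceq-\kappa P.
\]
With $K=P^{-1}C_0^\top R$ and $\Sigma=\sigma^2P^{-1}$, this implies
\[
(A-KC_0)\Sigma+\Sigma(A-KC_0)^\top+\sigma^2Q^{-1}+\sigma^2KR^{-1}K^\top\preceq0.
\]
Let $w=0$ and $v=0$, and let $M$ and $N$ be independent Brownian motions with covariances $\sigma^2Q^{-1}$ and $\sigma^2R^{-1}$ per unit time. The Luenberger observer with gain $K$, started at the true state, then has error covariance at most $\Sigma$. Hence $\E|x-\hat x|_P^2\leq\sigma^2n$, whatever the value of $\omega/\kappa$.
\end{remark}

\section{Examples}\label{sec:ex}

\paragraph{White noise and a cubic drift.}
Consider the FitzHugh--Nagumo type model
\[
\dot x_1=x_1-x_1^3-x_2+u+w_1,\qquad\dot x_2=x_1-x_2+w_2,\qquad y=x_1,
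\]
with $\mathcal X=\mathcal W=\R^2$. Let $e$ and $\delta w$ be the differences of two trajectories and of their disturbances. Since the cube is monotone,
\[
\frac{d}{dt}|e|^2\leq2e_1^2-2e_2^2+2|e||\delta w|\leq-|e|^2+|\delta w|^2+4e_1^2.
\]
Assumptions~\ref{ass:det} and~\ref{ass:reg} hold with $P_1=P_2=Q=G=I$, $R=4$, $\kappa=1$, and $\omega=\Lambda=2$, so that $\mu=1$ and $\neff<6$. By Theorem~\ref{thm:main}, MHE is stochastically RGES under Brownian process and measurement noise for every $T>\bar\delta+\ln4$, also if $u$ is computed from the estimates. The bound \eqref{eq:SM} does not apply to this noise.

\paragraph{Piecewise constant noise.}
The simulation in \cite[Sec.~5]{SM} uses bounded disturbances that are constant on short intervals. To compare the two bounds for such signals, take an additive model on $\R^n$ that satisfies Assumptions~\ref{ass:det} and~\ref{ass:reg} with $G=Q$. Let $f$ be $\omega$-Lipschitz in $x$, and let $u$ be deterministic, satisfying Assumption~\ref{ass:noise}(iv). Suppose that $w=0$, $v=0$, and that $\dot M$ and $\dot N$ are constant on the intervals $[k\Delta,(k+1)\Delta)$. Let the entries of $Q^{1/2}\dot M$ and $R^{1/2}\dot N$ take the values $\pm\nu$ with equal probability, independently over entries and intervals.

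Use the constant filtration generated by the whole path of $M$. Every adapted $\phi$ is then independent of $N$. From $\cosh s\leq e^{s^2/2}$ and the Cauchy--Schwarz inequality on each interval, we get
\[
\E\Big[\exp\Big(\int_a^b\phi^\top R\,dN\Big)\,\Big|\,M\Big]\leq\exp\Big(\frac{\nu^2\Delta}{2}\int_a^b|\phi|_R^2\,d\tau\Big).
\]
The same computation applies to $M$ with deterministic $\phi$. Thus Assumption~\ref{ass:noise} holds with (M2) and $\sigma^2=\nu^2\Delta$. For the horizons in Remark~\ref{rem:long}, the asymptotic mean square error is at most $C\nu^2\Delta\,\neff$. If the same noise is instead treated as a disturbance in \eqref{eq:SM}, the integral term is asymptotically at least $8n\nu^2/\kappa$ for every $\Delta$. The ratio of the new bound to the old one tends to zero linearly in $\Delta$.

\section{Conclusion}

We have extended the robust stability theorem of \cite{SM} to white noise, keeping its estimator and its horizon condition. The extension needs additive measurement noise, the Lipschitz-type conditions \eqref{eq:reg}, deterministic sampling times, and an unconstrained state if process noise is present. For additive models with matched weights and long enough horizons, the resulting noise gain has the best worst-case order that any estimator can achieve, provided that $n\geq3$, $\omega\geq4\kappa$, and $\ln\Lambda\leq\omega/\kappa$. Event-triggered sampling under white noise and horizon-independent gains for non-additive models remain open.

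\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:quad}}\label{app:quad}

\begin{proof}
Choose $\ell$ such that $|h(x_1,u)-h(x_2,u)|_R\leq\ell|x_1-x_2|_P$. Apply \eqref{eq:diss} to local solutions starting at $x_1$ and $x_2$ with the same constant $u$ and $w$. Differentiating at the initial time gives
\[
2(x_1-x_2)^\top P\big(f(x_1,u,w)-f(x_2,u,w)\big)\leq\ell^2|x_1-x_2|_P^2.
\]
Take $G=gP$ with $g>0$ so small that $|f(x,u,w_1)-f(x,u,w_2)|_G\leq|w_1-w_2|_Q$. Then Assumption~\ref{ass:reg} holds with $\omega=\max\{\kappa,\ell^2/2,\ell/\sqrt g,1/g\}$ and $\Lambda=\omega g$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:window}}\label{app:window}

Fix $a\leq t\leq b$ as in the proposition. By a linear change of the output coordinates, we may assume $R=I$. If $\sigma>0$, we also arrange $G=I$ by a linear change of the state coordinates, which is applied to $w$ as well if the model is additive. Write
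\[
\gamma(\tau)=\lambda^{b-\tau},\qquad\|r\|^2=\int_a^b\gamma|r|^2d\tau,\qquad\|r\|_Q^2=\int_a^b\gamma|r|_Q^2d\tau.
\]
Note that $\gamma\leq1$ on $[a,b]$, $\dot\gamma=\kappa\gamma$, and $\int_a^b\gamma\,d\tau\leq1/\kappa$.

The next two lemmas concern the case $\sigma>0$, under Assumptions~\ref{ass:reg} and~\ref{ass:noise}. By \eqref{eq:reg_f} and Gronwall's inequality, any two solutions of \eqref{eq:model} in $\R^n$ with the same control satisfy
\begin{equation}\label{eq:gronwall}
|z_1(\tau)-z_2(\tau)|\leq e^{\omega(\tau-s)}\Big(|z_1(s)-z_2(s)|+\int_s^\tau|\bar w_1-\bar w_2|_Q\,ds'\Big),\qquad\tau\geq s.
\end{equation}
Continuity of $f$ and \eqref{eq:reg_f} also ensure that the differential equations below have unique solutions for all forward times. These solutions are adapted, because their data are.

The first lemma provides a feasible substitute for the true trajectory. Put
\[
H(r)=\omega^2\|r\|^2+\omega\gamma(t)|r(t)|^2.
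\]

\begin{lemma}\label{lem:ref}
There are a random admissible pair $(\xr,\wref)$ on $[a,b]$, with $\xr$ adapted and $\xr(a)=x(a)$, and a variable $Z\in\cZ$ such that, almost surely,
\begin{equation}\label{eq:ref}
\|\wref-w\|_Q^2+H(x-\xr)\leq C\mu\sigma^2\Big(\frac{n\omega}{\kappa}+Z\Big).
\end{equation}
\end{lemma}

\begin{proof}
If $M=0$, take $(\xr,\wref)=(x,w)$. Otherwise $\mathcal X=\R^n$. Let $\tilde x$ solve
\[
\dot{\tilde x}=f(\tilde x,u,w)+2\omega(x-\tilde x),\qquad\tilde x(a)=x(a),
\]
and put $r=x-\tilde x$. We first show that, for some $Z\in\cZ$,
\begin{equation}\label{eq:Hr}
H(r)\leq C\sigma^2(n\omega/\kappa+Z).
\end{equation}

\emph{Case (M1).} It\^o's formula, \eqref{eq:reg_f}, and $\kappa\leq\omega$ give
\[
d(\gamma|r|^2)\leq\gamma\big(-\omega|r|^2+n\sigma^2\big)d\tau+2\gamma r^\top dM.
\]
For $s\in[a,b]$, let
\[
S_s=\exp\Big(\frac{\omega}{2\sigma^2}\int_a^s\gamma r^\top dM-\frac{\omega^2}{8\sigma^2}\int_a^s\gamma|r|^2d\tau\Big),
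\]
where the first integral is an It\^o integral. Since $\gamma^2\leq\gamma$, $S_s$ is dominated by a stochastic exponential, and hence $\E S_s\leq1$. Multiplying the differential inequality by $\omega$ and integrating yields
\[
\omega\gamma(s)|r(s)|^2+\frac{\omega^2}{2}\int_a^s\gamma|r|^2d\tau\leq\frac{\sigma^2n\omega}{\kappa}+4\sigma^2\ln(1+S_s).
\]
The choices $s=t$ and $s=b$ together give \eqref{eq:Hr}.

\emph{Case (M2).} Let $\xi(\tau)=\int_a^\tau e^{-\omega(\tau-s)}dM(s)$ and $\zeta=r-\xi$. Then $\zeta(a)=0$ and
\[
\dot\zeta=f(x,u,w)-f(\tilde x,u,w)-2\omega\zeta-\omega\xi.
\]
The Lipschitz property gives $\frac{d}{d\tau}|\zeta|^2\leq-2\omega|\zeta|^2+4\omega|\zeta||\xi|$, and therefore
\[
\frac{d}{d\tau}(\gamma|\zeta|^2)\leq\omega\gamma\big(-\tfrac12|\zeta|^2+8|\xi|^2\big).
\]
Integrating up to $t$ and up to $b$ shows that $H(\zeta)\leq24\omega^2\|\xi\|^2$. Thus $H(r)\leq50H(\xi)$.

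We bound the quadratic form $H(\xi)$ by Gaussian linearization, as in \cite{HKZ}. Define the operator $\mathcal A:L^2([a,b];\R^n)\to L^2([a,b];\R^n)\times\R^n$ by
\[
\mathcal Ag=\big(\omega\sqrt\gamma\,\xi_g,\ \sqrt{\omega\gamma(t)}\,\xi_g(t)\big),\qquad\xi_g(\tau)=\int_a^\tau e^{-\omega(\tau-s)}g(s)\,ds.
\]
By Young's convolution inequality and Cauchy--Schwarz, its squared operator norm is at most $1+\frac12$. Integrating the squared kernel shows that its squared Hilbert--Schmidt norm is at most $n(\frac{\omega}{2\kappa}+\frac12)\leq n\omega/\kappa$.

Let $(e_k)$ be an orthonormal basis of the target space. The functions $\mathcal A^*e_k$ are deterministic and have bounded variation. By the theorems of Fubini and Parseval,
\[
H(\xi)=\sum_kV_k^2,\qquad V_k=\int_a^b(\mathcal A^*e_k)^\top dM.
\]
Let $V=(V_1,\dots,V_K)$, and let $\Gamma$ be the Gram matrix of $\mathcal A^*e_1,\dots,\mathcal A^*e_K$. Then $\Gamma\preceq\frac32I$ and $\tr\Gamma\leq n\omega/\kappa$. With an independent standard Gaussian vector $\Theta$ in $\R^K$, condition (M2) gives
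\[
\E e^{|V|^2/(6\sigma^2)}=\E e^{\Theta^\top V/(\sqrt3\sigma)}\leq\E e^{\Theta^\top\Gamma\Theta/6}=\det(I-\Gamma/3)^{-1/2}\leq e^{n\omega/(3\kappa)}.
\]
The last step uses $-\frac12\ln(1-s)\leq s$ on $[0,\frac12]$. Letting $K\to\infty$, we see that $S=\exp\big(\frac{H(\xi)}{6\sigma^2}-\frac{n\omega}{3\kappa}\big)$ satisfies $\E S\leq1$. This proves \eqref{eq:Hr} with $Z=\ln(1+S)$.

\emph{Choice of the pair.} If the model is additive, take $\xr=\tilde x$ and $\wref=w+2\omega r$. This pair is admissible, and the left-hand side of \eqref{eq:ref} is at most $5\mu H(r)$.

Otherwise, take $\wref=w$ and let $\xr$ solve \eqref{eq:model} with this disturbance and $\xr(a)=x(a)$. By \eqref{eq:reg_f},
\[
|\tilde x(\tau)-\xr(\tau)|\leq2\omega\int_a^\tau e^{\omega(\tau-s)}|r(s)|\,ds.
\]
Since $\gamma(\tau)\leq e^{\omega(\tau-s)}\gamma(s)$ for $s\leq\tau$, the Cauchy--Schwarz inequality gives
\[
\gamma(\tau)|\tilde x(\tau)-\xr(\tau)|^2\leq\tfrac43\,\omega e^{3\omega(\tau-a)}\|r\|^2.
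\]
Hence $H(\tilde x-\xr)\leq2e^{3\omega T}H(r)$ and $H(x-\xr)\leq6e^{3\omega T}H(r)$. In both cases, \eqref{eq:ref} follows from \eqref{eq:Hr}.
\end{proof}

The second lemma bounds the correlation between the measurement noise and all model outputs at once.

\begin{lemma}\label{lem:chain}
Let $I=[s,s']\subseteq[a,b]$ be a deterministic interval with $0<s'-s\leq1/\kappa$. Let $\psi:I\to[0,1]$ be deterministic and continuously differentiable, and let $\vartheta>0$ and $A\geq1$. Then there is $Z\in\cZ$ such that the following holds almost surely. For every admissible pair $(z,\bar w)$ on $I$, the function $\phi=h(z,u)-h(\xr,u)$ satisfies
\begin{align}
\int_I\psi\,\phi^\top dN\leq{}&160\,\vartheta\Big(\int_I\big(|\phi|^2+|\bar w|_Q^2\big)d\tau+\frac\omega A|z(s)-\xr(s)|^2\Big)\nonumber\\
&+\frac{160\,\sigma^2}{\vartheta}\Big(\frac{n\omega}{\kappa}+n\ln A+Z\Big).\label{eq:chain}
\end{align}
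\end{lemma}

\begin{proof}
Write $\mathcal N(\varphi)=\int_I\psi\varphi^\top dN$ and $|\varphi|_I^2=\int_I|\varphi|^2d\tau$. For $j\geq0$, define
\[
\eta=\frac{\sigma}{\vartheta\sqrt\omega},\qquad\eta_j=2^{-j}\eta,\qquad\Delta_j=\frac{2^{-j}}{2\omega},\qquad\beta_j=\frac{2^{3j/2}\vartheta}{\sigma^2},\qquad K_j=\Big\lceil\frac{s'-s}{\Delta_j}\Big\rceil\leq3\cdot2^j\frac\omega\kappa.
\]
At level $j$, the points $\tau_k=s+k\Delta_j$, $0\leq k<K_j$, divide $I$ into $K_j$ cells. Each cell contains its left endpoint, and the last one also contains $s'$.

\emph{Step 1: a countable family of adapted trajectories.} A code of level $j$ is a sequence $c=(c_0,\dots,c_{K_j-1})$ in $\mathbb Z^n$. It defines a right-continuous process $z^{j,c}$ in $\R^n$ as follows. The process starts at $\xr(s)+\eta_jc_0$, solves $\dot z=f(z,u,0)$ on each cell, and jumps by $\eta_jc_k$ at $\tau_k$ for $k\geq1$. For each fixed code, the process
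\[
\phi^{j,c}=h(z^{j,c},u)-h(\xr,u)
\]
is adapted and right-continuous and has bounded variation. Assign to $c$ the length
\[
\ell_j(c)=\frac{|c_0|^2}{4^jA}+\sum_{k\geq1}|c_k|^2+nK_j\ln3+n\ln\big(2^j\sqrt A\big).
\]
For $L\geq1$ we have $\sum_{i\in\mathbb Z}e^{-i^2/L}\leq1+\sqrt{\pi L}\leq3\sqrt L$. Hence $\sum_ce^{-\ell_j(c)}\leq1$.

At level $-1$, we use a single code with length $0$ and $\phi^{-1,c}=0$. For $j\geq0$, let
\[
S_j=\sum_{c,c'}\exp\Big(-\ell_j(c)-\ell_{j-1}(c')+\beta_j\mathcal N(\phi^{j,c}-\phi^{j-1,c'})-\frac{\beta_j^2\sigma^2}{2}|\phi^{j,c}-\phi^{j-1,c'}|_I^2\Big),
\]
where $c$ and $c'$ run over the codes of levels $j$ and $j-1$. By \eqref{eq:subG} and $\psi\leq1$, we have $\E S_j\leq1$. Since $\sum_j2^{-3j/2}\leq2$, it follows that
\[
Z=\frac12\sum_{j\geq0}2^{-3j/2}\ln(1+S_j)\in\cZ.
\]
Each term of $S_j$ is at most $S_j$. Thus, for all $j$, $c$, and $c'$,
\begin{equation}\label{eq:link}
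\mathcal N(\phi^{j,c}-\phi^{j-1,c'})\leq\frac{\beta_j\sigma^2}{2}|\phi^{j,c}-\phi^{j-1,c'}|_I^2+\frac{\ell_j(c)+\ell_{j-1}(c')+\ln(1+S_j)}{\beta_j}.
\end{equation}
The rest of the proof is pathwise, so the codes may now depend on the outcome.

\emph{Step 2: encoding an admissible pair.} Fix $(z,\bar w)$ and put
\[
E=\int_I|\bar w|_Q^2d\tau,\qquad B=\frac{n\omega}{\kappa}+n\ln A+\frac{1}{\omega\eta^2}\Big(E+\frac\omega A|z(s)-\xr(s)|^2\Big).
\]
At level $j$, choose $c_0,c_1,\dots$ successively by rounding each entry of $(z(\tau_k)-z^{j,c}(\tau_k^-))/\eta_j$ to a nearest integer, where $z^{j,c}(\tau_0^-):=\xr(s)$. Denote the resulting trajectory, output difference, and length by $z^j$, $\phi^j$, and $\ell_j$. Rounding changes a number by at most $1/2$ and at most doubles its modulus. Hence
\begin{equation}\label{eq:round}
|z(\tau_k)-z^j(\tau_k)|\leq\tfrac12\eta_j\sqrt n,\qquad\eta_j|c_k|\leq2|z(\tau_k)-z^j(\tau_k^-)|.
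\end{equation}
Let $E_k$ be the integral of $|\bar w|_Q^2$ over the $k$th cell. On this cell, \eqref{eq:gronwall} and $\omega\Delta_j\leq1/2$ give
\begin{equation}\label{eq:cell}
|z-z^j|^2\leq e\big(\tfrac12\eta_j\sqrt n+\sqrt{\Delta_jE_k}\big)^2\leq2n\eta_j^2+6\Delta_jE_k.
\end{equation}
With \eqref{eq:reg_h} and $\omega\eta^2=\sigma^2/\vartheta^2$, we conclude that
\begin{equation}\label{eq:approx}
|\phi-\phi^j|_I^2\leq\omega^2\Big(\frac{2n\eta_j^2}{\kappa}+6\Delta_j^2E\Big)\leq2\cdot4^{-j}\frac{\sigma^2}{\vartheta^2}B.
\end{equation}
From \eqref{eq:round} and \eqref{eq:cell}, we also obtain
\[
\frac{|c_0|^2}{4^jA}\leq\frac{4|z(s)-\xr(s)|^2}{A\eta^2},\qquad\sum_{k\geq1}|c_k|^2\leq8nK_j+12\cdot2^j\frac{E}{\omega\eta^2}.
\]
Now use $j\leq2^{j-1}$, $\omega\geq\kappa$, and $3(8+\ln3)+\frac12\ln2<28$ to get
\begin{equation}\label{eq:length}
\ell_j\leq28\cdot2^jB.
\end{equation}

\emph{Step 3: passage to the limit.} By \eqref{eq:cell}, $z^j\to z$ uniformly on $I$. In particular, the derivatives $f(z^j,u,0)$ are bounded uniformly in $j$. The jumps of $z^j$ have total size
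\[
\eta_j\sum_{k\geq1}|c_k|\leq\eta_j\sqrt{K_j\ell_j},
\]
which is bounded in $j$ by \eqref{eq:length}. Since $h$ is locally Lipschitz, the functions $\psi(\phi^j-\phi)$ therefore have uniformly bounded variation, and they tend to zero uniformly. This implies $\mathcal N(\phi^j)\to\mathcal N(\phi)$. Indeed, the convergence is clear if $N$ is replaced by a smooth path $\tilde N$. By integration by parts, this replacement causes an error of at most $\sup_I|N-\tilde N|$ times a factor independent of $j$, which can be made arbitrarily small.

\emph{Step 4: summation over the levels.} Insert \eqref{eq:approx} and \eqref{eq:length} into \eqref{eq:link}. For $j=0$, we use $|\phi^0|_I^2\leq2|\phi|_I^2+2|\phi-\phi^0|_I^2$ and find
\[
\mathcal N(\phi^0)\leq\vartheta|\phi|_I^2+\frac{\sigma^2}{\vartheta}\big(30B+\ln(1+S_0)\big).
\]
For $j\geq1$, we have $|\phi^j-\phi^{j-1}|_I^2\leq18\cdot4^{-j}\sigma^2B/\vartheta^2$ and $\ell_j+\ell_{j-1}\leq42\cdot2^jB$. Hence
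\[
\mathcal N(\phi^j-\phi^{j-1})\leq\frac{\sigma^2}{\vartheta}\big(51\cdot2^{-j/2}B+2^{-3j/2}\ln(1+S_j)\big).
\]
Sum these inequalities and use Step 3. Since $30+51/(\sqrt2-1)<160$, we arrive at
\[
\mathcal N(\phi)\leq\vartheta|\phi|_I^2+\frac{\sigma^2}{\vartheta}(160B+2Z).
\]
By the definition of $B$, this implies \eqref{eq:chain}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:window}]
Put $\theta=\epsilon/10$. Let $(\xr,\wref)$ be the pair from Lemma~\ref{lem:ref}, or $(x,w)$ if $\sigma=0$. For an arbitrary admissible pair $(z,\bar w)$ on $[a,b]$, define
\begin{align*}
\phi&=h(z,u,\bar w)-h(\xr,u,\wref),\\
\vr&=v+h(x,u,w)-h(\xr,u,\wref),\\
F&=2\gamma(a)|x(a)-\hat x(a)|_{P_2}^2+2\|\wref\|_Q^2,\\
D&=F+2\gamma(a)|z(a)-\hat x(a)|_{P_2}^2+2\|\bar w\|_Q^2+\|\phi\|^2.
\end{align*}
Apply \eqref{eq:diss} to the two pairs on $[a,s]$ and multiply by $\gamma(s)$. As $\xr(a)=x(a)$, we obtain for all $s\in[a,b]$
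\begin{equation}\label{eq:D}
\gamma(s)|z(s)-\xr(s)|_{P_1}^2\leq\gamma(a)|z(a)-x(a)|_{P_2}^2+\|\bar w-\wref\|_Q^2+\|\phi\|^2\leq D.
\end{equation}
Substituting $dY=(h(\xr,u,\wref)+\vr)d\tau+dN$ in \eqref{eq:cost} gives the identity
\begin{equation}\label{eq:basic}
J_b(z,\bar w)-J_b(\xr,\wref)=D-2F-2\int_a^b\gamma\,\phi^\top\vr d\tau-2\int_a^b\gamma\,\phi^\top dN.
\end{equation}

The last integral vanishes if $\sigma=0$. If $\sigma>0$, split $[a,b]$ into the intervals
\[
I_l=[s_l,\,b-l/\kappa],\qquad s_l=\max\{a,b-(l+1)/\kappa\},
\]
where $l$ runs over the integers with $0\leq l<\kappa(b-a)$. On $I_l$, apply Lemma~\ref{lem:chain} with $\psi=e^l\gamma\in[e^{-1},1]$, $A=\Lambda e^l$, and $\vartheta=\theta/1280$, and call the resulting variable $Z^{(l)}$. From $\omega I\preceq\Lambda P_1$, $\gamma(s_l)\geq e^{-l-1}$, and \eqref{eq:D}, we get
\[
\frac{\omega}{\Lambda e^l}|z(s_l)-\xr(s_l)|^2\leq eD.
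\]
Since $e^{-l}\leq e\gamma$ on $I_l$, we also have
\[
\sum_le^{-l}\int_{I_l}\big(|\phi|^2+|\bar w|_Q^2\big)d\tau\leq eD.
\]
Multiply \eqref{eq:chain} by $e^{-l}$ and sum over $l$. Because $e+e/(1-e^{-1})<8$, this yields
\begin{equation}\label{eq:noise}
\int_a^b\gamma\,\phi^\top dN\leq\theta D+\frac{C\sigma^2}{\theta}\sum_le^{-l}\big(\neff+nl+Z^{(l)}\big)\leq\theta D+\frac{C\sigma^2}{\theta}(\neff+Z')
\end{equation}
with $Z'\in\cZ$. Neither $Z'$ nor the exceptional null set depends on $(z,\bar w)$ or on $\hat x(a)$. We may therefore apply \eqref{eq:noise} to a pair and a prior that depend on the noise in the window.

Combining \eqref{eq:basic} and \eqref{eq:noise} with $2\int_a^b\gamma\phi^\top\vr d\tau\leq\theta D+\|\vr\|^2/\theta$, we find
\begin{equation}\label{eq:coercive}
J_b(z,\bar w)-J_b(\xr,\wref)\geq(1-3\theta)D-2F-\frac{\|\vr\|^2}{\theta}-\frac{C\sigma^2}{\theta}(\neff+Z').
\end{equation}
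In particular, $J_b$ is bounded from below. Now take $(z,\bar w)=(z_b,\bar w_b)$. Since $(\xr,\wref)$ is admissible, the left-hand side of \eqref{eq:coercive} is at most $\sigma^2$ by \eqref{eq:opt}. Hence
\begin{equation}\label{eq:Dbound}
(1-3\theta)D\leq4\gamma(a)|x(a)-\hat x(a)|_{P_2}^2+4\|\wref\|_Q^2+\frac{\|\vr\|^2}{\theta}+\frac{C\sigma^2}{\theta}(\neff+Z').
\end{equation}

For $\theta\leq1/10$, we have $(1+\theta)^2/(1-3\theta)\leq1+10\theta=1+\epsilon$. If $\sigma=0$, the claim thus follows from \eqref{eq:D} and \eqref{eq:Dbound}. If $\sigma>0$, it remains to pass from the reference pair to the true signals. By \eqref{eq:D}, $P_1\preceq\omega I$, \eqref{eq:reg_h}, and Young's inequality,
\begin{align*}
\gamma(t)|x(t)-\hat x(t)|_{P_1}^2&\leq(1+\theta)D+(1+\theta^{-1})H(x-\xr),\\
\|\wref\|_Q^2&\leq(1+\theta)\|w\|_Q^2+(1+\theta^{-1})\|\wref-w\|_Q^2,\\
\|\vr\|^2&\leq2\|v\|^2+2H(x-\xr).
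\end{align*}
Combine these three inequalities with \eqref{eq:Dbound} and \eqref{eq:ref}. Since $\mu\geq1$, we obtain \eqref{eq:window}, with $Z$ the mean of $Z'$ and the variable from Lemma~\ref{lem:ref}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
We first treat $n=3$. Put $L=\omega/2\geq2\kappa$ and
\[
g(r,s)=\tfrac12\big(|r+s|-|r-s|\big)=\sgn(rs)\min\{|r|,|s|\}.
\]
The first expression shows that $|g(r,s)-g(r',s')|\leq\max\{|r-r'|,|s-s'|\}$. Let
\[
\bar g(x)=g\big(g(x_1,x_2),x_1\big)=\sgn(x_2)\min\{|x_1|,|x_2|\},
\]
and consider the additive model
\[
\dot x_1=-Lx_1+w_1,\qquad\dot x_2=-\kappa x_2+w_2,\qquad\dot x_3=-2\kappa x_3+L\bar g(x)+w_3,\qquad y=Lg(x_1,x_2).
\]

\emph{Verification of the assumptions.} Let $\delta$ denote differences between two trajectories. Young's inequality gives
\begin{align*}
\tfrac{d}{dt}\,L\,\delta x_1^2&\leq-L^2\delta x_1^2+\delta w_1^2,\\
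\tfrac{d}{dt}\,\kappa\,\delta x_2^2&\leq-\kappa^2\delta x_2^2+\delta w_2^2,\\
\tfrac{d}{dt}\,\kappa\,\delta x_3^2&\leq-\kappa^2\delta x_3^2+\delta w_3^2+\tfrac12L^2\delta\bar g^2.
\end{align*}
As $\bar g=g(y/L,x_1)$, we have $L^2\delta\bar g^2\leq\delta y^2+L^2\delta x_1^2$. Let $P=\diag(L,\kappa,\kappa)$. Adding the three inequalities and using $L\geq2\kappa$ yields
\[
\tfrac{d}{dt}|\delta x|_P^2\leq-\kappa|\delta x|_P^2+|\delta w|^2+\delta y^2.
\]
Hence Assumption~\ref{ass:det} holds with $U=|\delta x|_P^2$, $Q=I$, and $R=1$. The drift is $2L$-Lipschitz in $x$, the output map is $L$-Lipschitz, and $P\preceq\omega I\preceq(\omega/\kappa)P$. Hence Assumption~\ref{ass:reg} holds with $G=I$ and $\Lambda=\omega/\kappa$.

\emph{A symmetry.} For $w=0$, the drift is odd in $x$, and the output map is even. Replacing $(M,N)$ by $(-M,N)$ preserves the law of the noise, turns $x$ into $-x$, and leaves $Y$ unchanged. Thus $(x(t),Y)$ and $(-x(t),Y)$ have the same law. For every function $\hat x(t)$ of $Y$, it follows that
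\begin{equation}\label{eq:sym}
\E|x(t)-\hat x(t)|_P^2=\tfrac12\E\big(|x(t)-\hat x(t)|_P^2+|x(t)+\hat x(t)|_P^2\big)\geq\E|x(t)|_P^2\geq\kappa\,\E x_3(t)^2.
\end{equation}

\emph{The size of $x_3$.} The processes $x_1$ and $x_2$ are independent centered Ornstein--Uhlenbeck processes. Their standard deviations satisfy
\[
\varsigma_1(s)\leq\varsigma_2(s)\leq\frac{\sigma}{\sqrt{2\kappa}},\qquad\lim_{s\to\infty}\varsigma_1(s)\varsigma_2(s)=\frac{\sigma^2}{2\sqrt{L\kappa}}.
\]
For independent standard Gaussian variables $\Theta_1$ and $\Theta_2$, we have $\E\min\{\Theta_1^2,\Theta_2^2\}=1-\frac12\E|\Theta_1^2-\Theta_2^2|=1-2/\pi>1/3$. Therefore
\[
\E\big[x_2(s)\bar g(x(s))\big]=\E\big[|x_2(s)|\min\{|x_1(s)|,|x_2(s)|\}\big]\geq\tfrac13\varsigma_1(s)\varsigma_2(s).
\]
The noise driving $x_3$ is independent of $x_2$, and the conditional mean of $x_2(t)$ given the past up to time $s\leq t$ is $e^{-\kappa(t-s)}x_2(s)$. Variation of constants thus gives
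\[
\E[x_2(t)x_3(t)]=L\int_0^te^{-3\kappa(t-s)}\,\E\big[x_2(s)\bar g(x(s))\big]ds.
\]
The limit inferior of this expression is at least $\sigma^2\sqrt L/(18\kappa^{3/2})$. By the Cauchy--Schwarz inequality,
\[
\liminf_{t\to\infty}\kappa\,\E x_3(t)^2\geq\kappa\cdot\frac{\sigma^4L}{324\kappa^3}\cdot\frac{2\kappa}{\sigma^2}=\frac{\sigma^2\omega}{324\kappa}.
\]

\emph{General dimension.} Take $\lfloor n/3\rfloor\geq n/5$ decoupled copies of this system. Let each remaining coordinate obey $\dot x_i=-\kappa x_i+w_i$, with weight $\kappa$ in $P$. Assumptions~\ref{ass:det} and~\ref{ass:reg} hold with the same constants. The symmetry argument in \eqref{eq:sym} applies to the whole system, and each copy contributes at least $\sigma^2\omega/(324\kappa)$ to the limit inferior of $\E|x(t)|_P^2$. Summing over the copies gives the stated bound.
\end{proof}

\end{document}
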